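# Privacy in Continuing Reinforcement Learning Requires Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how differential privacy affects regret in reinforcement learning when, as in private bandits, every round belongs to a different user, but the state carries over between rounds. One user can then alter everything the agent later observes. We show that this forces linear regret for every fixed $\epsilon$, even with a trusted agent, two states and two actions. A reset action makes learning possible again. With $N$ state-action pairs, bias span $H$ and a long enough horizon $T$, the minimax regret under $(\epsilon,T^{-2})$-differential privacy is then

$$\tilde\Theta\Big(\sqrt{HNT}+(HN/\epsilon)^{2/3}\,T^{1/3}\Big).$$

Privacy is thus free only for $\epsilon\gtrsim T^{-1/4}$, whereas the threshold in stochastic bandits and episodic problems is $T^{-1/2}$. The upper bound comes from an algorithm that resets at random, data-independent times. The lower bound comes from a trade-off between regret and number of resets that every private agent obeys.

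## 1 Introduction

We study an agent that controls an unknown Markov decision process (MDP) along a single trajectory of $T$ rounds. Each action produces a gain and moves the system to a new state. The agent wants a total gain close to that of an oracle that knows the MDP. With $S$ states, $A$ actions and bias span $H$, the optimal regret is $\tilde\Theta(\sqrt{HSAT})$ (Jaksch, Ortner, and Auer 2010; Zhang and Ji 2019; Boone and Zhang 2024).

Many such systems serve a stream of people. A hospital admits patients to a ward, a pharmacy fills prescriptions from its stock, and a grid operator serves households from a battery. Each person is present for one round, and their sensitive data affect both the gain and the state left to the next person. We would like the policies that the agent announces to be differentially private (Dwork et al. 2006) with respect to each of them.

With one state, this is the private bandit problem. In the stochastic case, privacy adds about $A/\epsilon$ to the regret (Azize and Basu 2022). In the adversarial case, Tossou and Dimitrakakis (2017) and Agarwal and Singh (2017) obtained regret $\tilde O(\sqrt{AT}/\epsilon)$, which Asi, Raman, and Talwar (2025) reduced to $O(\sqrt{AT/\epsilon})$. Tossou and Dimitrakakis ended their paper by asking what privacy does to regret in full reinforcement learning.

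The answers we know of keep one user's data from reaching the next user's state. Wang and Hegde (2019) protect only the gains. Most other work gives each user an entire episode, after which the system restarts for free (Balle, Gomrokchi, and Precup 2016; Vietri et al. 2020; Chowdhury and Zhou 2022). There, privacy adds only a term of order $\mathrm{polylog}(T)/\epsilon$ to the optimal regret (Qiao and Wang 2023). Gupta, Guzmán, and Ullah (2026) privately estimate uncontrolled Markov chains from recorded trajectories. We know of no regret bound whose privacy guarantee covers a user's effect on the states of later users.

We show that this effect changes the answer.

- Without resets, every private agent has linear regret (Theorem 3.3).
- With resets, regret $\tilde O\big(\sqrt{HSAT}+(HSA/\epsilon)^{2/3}T^{1/3}\big)$ is achievable for large $T$ (Corollary 3.1 and Theorem 3.2).
- This is optimal in $T$, $\epsilon$, $H$ and the number of state-action pairs. The $T^{1/3}$ term is needed even for MDPs of constant size and diameter (Theorem 3.4 and Corollary 3.2).

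Tossou and Dimitrakakis connected privacy with switching costs, and algorithms that switch rarely give a $T^{1/3}/\epsilon^{2/3}$ upper bound for private experts (Asi et al. 2024). Resets resemble costly switches, but here the connection is reversed: a private agent is forced to make many of them.

Section 2 sets up the problem. Section 3.1 presents and analyzes the algorithm, and Section 3.2 proves the lower bounds.

## 2 Preliminaries

### 2.1 The continuing reinforcement learning problem

There is a set $\mathcal S$ of $S$ states and a set $\mathcal A$ of $A$ actions. An *outcome* is a pair (gain, next state) in $\mathcal O=\{0,1\}\times\mathcal S$. The user of round $t$ has a *record* $x_t:\mathcal S\times\mathcal A\to\mathcal O$, which lists the outcome this user would produce in each situation. We call $x=(x_1,\dots,x_T)$ a *table*.

The system starts at $s_1=s_\circ$. In round $t$ the agent announces a *rule* $\pi_t$, which maps states to actions. The action $a_t=\pi_t(s_t)$ is executed, and the agent observes $o_t=(g_t,s_{t+1})=x_t(s_t,a_t)$. The agent may randomize and may use all its observations.

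When *resets* are available, rules may also use an additional action $\bot$, whose outcome is $(0,s_\circ)$ for every state and user.

**Regret.** An MDP specifies a distribution $P_z$ on $\mathcal O$ for each pair $z=(s,a)$. Regret is measured when the records are independent and $x_t(z)\sim P_z$. The law of the interaction then depends only on $P$.

For $h:\mathcal S\to\mathbb R$, let $Q_h(g,s')=g+h(s')$. Write $p\phi$ for the mean of a function $\phi$ under a distribution $p$. For $H\ge1$, the class $\mathcal M(S,A,H)$ contains the MDPs with resets for which some $\rho^*$ and $h^*:\mathcal S\to[0,H]$ satisfy

$$\rho^*+h^*(s)=\max_{a\in\mathcal A\cup\{\bot\}}P_{s,a}Q_{h^*}\qquad\text{for all }s.\tag{2.1}$$

Then $\rho^*\in[0,1]$ is the optimal average gain, and the regret is $\mathcal R=T\rho^*-\sum_{t}g_t$. The agent knows $S,A,H$ and $T$. We assume nothing about mixing. A reset discards the current position, so it can cost order $H$.

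### 2.2 Differential privacy

**Definition 2.1.** An agent is *$(\epsilon,\delta)$-differentially private* (DP) if, for all tables $x,x'$ that differ in one record and every set $E$ of rule sequences,

$$\Pr(\pi_{1:T}\in E\mid x)\le e^\epsilon\Pr(\pi_{1:T}\in E\mid x')+\delta .$$

For $S=1$, a record is a vector of gains and a rule is an arm, so this is the cumulative definition of Tossou and Dimitrakakis (2017). Identifying a user with their potential responses follows Vietri et al. (2020). We protect rules because a good action reveals the current state, which already rules out private actions in contextual bandits (Shariff and Sheffet 2018).

Gains in $[0,1]$ reduce to binary gains by rounding at independent uniform thresholds. Rounding preserves means and maps neighboring tables to neighboring tables.

If $\pi,\pi'$ are the outputs on neighboring tables and $0\le f\le B$, integrating the definition gives

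$$\mathbb Ef(\pi)\le e^\epsilon\,\mathbb Ef(\pi')+\delta B.\tag{2.2}$$

**Notation.** We write $\mathrm{sp}(\phi)=\max\phi-\min\phi$. A function of the state is also viewed as a function of the outcome, through the next state. For a distribution $p$ on $\mathcal O$ and $\ell>0$, define the seminorm

$$w_{p,\ell}(\phi)=\sqrt{\ell\,\mathrm{Var}_p(\phi)}+\mathrm{sp}(\phi).$$

This is the scale on which a sum of $\ell$ samples of $\phi$ fluctuates. We use the following consequence of Pinelis (1994, Theorem 3.4).

**Proposition 2.1.** *Let a martingale in a Euclidean space start at $0$ and have increments of norm at most $a$, whose conditional second moments sum to at most $v$. For any $L>0$, its norm stays at most $\sqrt{2vL}+aL$ with probability at least $1-2e^{-L}$.*

## 3 Algorithms and Analysis

### 3.1 DP-Reset-Lap: Differential privacy through resets

A rule that resets in every state ends the influence of all earlier users. Announcing it at data-independent times divides the trajectory into episodes, and each user affects only one of them.

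That episode may change entirely, so we must hide all of it. As in user-level mean estimation (Levy et al. 2021), we center and clip its statistics. The noise then scales with the square root of the episode's length.

Two obstacles remain. First, the agent cannot react privately when an episode enters a poorly known region. We therefore place in the announced rules a chance of resetting that is larger where less is known. Second, releasing the whole transition kernel accurately is too expensive. We release it crudely, and release accurately only its product with the current value function.

The last step adapts the reference-advantage decomposition (Zhang, Zhou, and Ji 2020). Planning uses optimism under a span constraint (Bartlett and Tewari 2009; Fruit et al. 2018). The analysis uses total-variance bounds in the manner of Azar, Osband, and Munos (2017) and Zhang and Ji (2019).

**Parameters.** Let $\epsilon\in(0,1]$ and $\delta\in[0,1)$. Set

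$$L=\lceil10\ln(4SAT)\rceil,\qquad \epsilon_0=\frac{\epsilon}{\min\{\sqrt S,\;2\sqrt{\ln(e/\delta)}\}},\qquad b=\frac{90L}{\epsilon_0}.$$

The batch size is an integer $k\ge k_0:=c_0S^3AL^3/\epsilon_0$, where $c_0$ is a large absolute constant.

Every pair $z\in\mathcal S\times(\mathcal A\cup\{\bot\})$ has a *level* $\ell_z$ and a confidence set $\mathcal C_z$ of distributions on $\mathcal O$. A *phase* fixes a function $h$, a plan $\mu:\mathcal S\to\mathcal A\cup\{\bot\}$ and estimates $\hat P_s$. Within a phase, the subscript $s$ abbreviates $(s,\mu(s))$, and $\hat w_s=w_{\hat P_s,\ell_s}$.

**Episodes.** An episode with parameter $\gamma$ repeats the following step.

- With probability $\gamma$, announce the rule that is $\bot$ everywhere and end the episode. This is a *full reset*.
- Otherwise, flag each state $s$ independently with probability $1/\ell_s$. Announce $\bot$ at flagged states and $\mu$ elsewhere. The round is a *cut* if the current state is flagged, and is *regular* if not.

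A *cycle* is a maximal run of regular rounds, possibly empty, together with the cut or full reset that ends it. Every cycle starts at $s_\circ$. A regular round at $s$ has *load* $1/\ell_s$.

**Batches.** The procedure $\mathrm{Batch}(\gamma,n)$ runs $n$ episodes. Let $\Phi$ be the list consisting of $Q_h$ and the $2S$ indicators of single outcomes. From the first cycle of each episode, form the vectors $\lambda$ and $y_\phi$, $\phi\in\Phi$, in $\mathbb R^{\mathcal S}$:

$$\lambda(s)=\sum_t\frac1{\ell_s},\qquad y_\phi(s)=\sum_t\frac{\phi(o_t)-\hat P_s\phi}{\hat w_s(\phi)}.$$

Both sums run over the regular rounds of that cycle spent at $s$.

Project each vector onto the Euclidean ball of radius $15L$, sum over the episodes, and add independent Laplace noise to every coordinate. The scale is $b$ for $\lambda$ and $b_\phi$ for $y_\phi$, where $b_{Q_h}=b$ and $b_\phi=2Sb$ for indicators. The procedure returns the noisy sums $\tilde\Lambda$ and $\tilde Y_\phi$.

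> **Algorithm 1: DP-Reset-Lap**
>
> Initially $\ell_z=2$ and $\mathcal C_z$ contains all distributions. Repeat the following phase until round $T$.
>
> 1. Choose $h\in[0,H]^{\mathcal S}$, $\mu$ and $p_s\in\mathcal C_{s,\mu(s)}$ to maximize $\min_s\,(p_sQ_h-h(s))$. Put $\hat P_s=p_s$.
> 2. Run $\mathrm{Batch}(\gamma,k)$ for $\gamma=\frac12,\frac14,\dots$ until $\sum_s\tilde\Lambda(s)\ge k/4$. Keep this $\gamma$.
> 3. Choose a nonempty $U\subseteq\mathcal S$ with $\tilde\Lambda(s)\ge k/(4L|U|)$ for all $s\in U$.
> 4. Run $\mathrm{Batch}(\gamma,8L|U|k)$. With $r_\phi=12\sqrt{L/k}+18b_\phi L/k$, set for every $s\in U$
> $$\mathcal C_s\leftarrow\Big\{p:\ \Big|\frac{\ell_s(p-\hat P_s)\phi}{\hat w_s(\phi)}-\frac{\tilde Y_\phi(s)}{\tilde\Lambda(s)}\Big|\le r_\phi\ \text{ for all }\phi\in\Phi\Big\},$$
> and then double $\ell_s$.
>
> If an update is undefined or gives an empty set, announce full resets in all remaining rounds.

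The set in step 3 exists. Otherwise, the $u$-th largest coordinate of $\tilde\Lambda$ would be below $k/(4Lu)$ for every $u$, and the coordinates would sum to less than $k/4$.

**Theorem 3.1 (Regret of DP-Reset-Lap).** *For every $k\ge k_0$ and every MDP in $\mathcal M(S,A,H)$,*

$$\mathbb E\mathcal R=O\Big(L^{3/2}\sqrt{HSAT}+\frac{L^3\sqrt{HSAT}}{\epsilon_0\sqrt k}+L^2HSAk\Big).$$

The claim is trivial for $k>T$, so assume $k\le T$. Write $w_z=w_{P_z,\ell_z}$. Let $r_{\rm ind}$ be the value of $r_\phi$ for indicators, and put

$$\alpha=12\,r_{Q_h},\qquad\beta=24S\,r_{\rm ind},\qquad n_\star=648\,SAL^2k .$$

Since $\beta=O\big(S\sqrt{L/k}+S^2L^2/(k\epsilon_0)\big)$, a large enough $c_0$ ensures

$$\alpha\le\beta\le\tfrac14\sqrt{k/n_\star}\le1,\qquad bL\le \frac{k}{32SL}.\tag{3.1}$$

The proof uses two lemmas.

**Lemma 3.1.** *Let $P,p$ be distributions on $\mathcal O$, and let $w=w_{P,\ell}$ and $\hat w=w_{p,\ell}$.*

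1. *If $\ell|(p-P)\phi|\le2w(\phi)$ for all $\phi$, then $\hat w\le3w$ and $w\le4\hat w$.*
2. *If $\ell|(p-P)\phi|\le\eta\, w(\phi)$ for the indicators of single outcomes, then $\ell|(p-P)\phi|\le2S\eta\, w(\phi)$ for all $\phi$.*

*Proof.* (1) Let $\sigma=\mathrm{sp}(\phi)$ and $\psi=(\phi-c)^2$, where $c\in[\min\phi,\max\phi]$. Put $u=\sqrt{\ell P\psi}$ and $v=\sqrt{\ell p\psi}$. As $0\le\psi\le\sigma^2$, we have $w(\psi)\le\sigma u+\sigma^2$, so $|u^2-v^2|\le2\sigma u+2\sigma^2$. Hence $v\le u+\sqrt2\sigma$ and $u\le v+(1+\sqrt3)\sigma$. Take $c=P\phi$ in the first inequality and $c=p\phi$ in the second.

(2) We have $(p-P)\phi=\sum_o(p(o)-P(o))(\phi(o)-P\phi)$. By Cauchy–Schwarz,

$$\ell|(p-P)\phi|\le\eta\sum_o\big(\sqrt{\ell P(o)}+1\big)|\phi(o)-P\phi|\le\eta\Big(\sqrt{2S\ell\,\mathrm{Var}_P\phi}+2S\,\mathrm{sp}(\phi)\Big).\qquad\square$$

**Lemma 3.2.** *There is a stopping time $\tau\le T$ with $\Pr(\tau<T)\le1/T$ and the following properties.*

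*(a) In every round $t\le\tau$, each $\mathcal C_z$ contains $P_z$. If $\ell_z>2$, let $\bar h_z$ be the function $h$ of the phase that last updated $z$. That phase had at least $k\ell_z/2$ regular rounds at $z$, and every $p\in\mathcal C_z$ satisfies*

$$\ell_z|(p-P_z)Q_{\bar h_z}|\le\alpha\,w_z(Q_{\bar h_z}),\qquad \ell_z|(p-P_z)\phi|\le\beta\,w_z(\phi)\ \text{ for all }\phi .$$

*(b) Let $X$ be the number of cycles begun by round $\tau$ plus the total load up to round $\tau$. Then $\mathbb EX^2\le n_\star^2$.*

*Proof.* **Cycles.** Fix a batch, condition on its past, and let it run beyond round $T$ if necessary. Its cycles are i.i.d. Let $q_\gamma(s)$ be the probability that a cycle ends with a cut at $s$. Let $q_\gamma=\sum_sq_\gamma(s)$ and $\bar\lambda(s)=\mathbb E\lambda(s)$. At $s$, a regular round is $\ell_s-1$ times as likely as a cut. So $\bar\lambda(s)=(1-1/\ell_s)q_\gamma(s)$, and

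$$q_\gamma/2\le\textstyle\sum_s\bar\lambda(s)\le q_\gamma.\tag{3.2}$$

Consider the process equal to the exponential of the accumulated load until the cycle ends, and to $0$ afterwards. It is a supermartingale, because $(1-1/\ell)e^{1/\ell}\le1$. The maximal inequality gives

$$\Pr(\|\lambda\|_1\ge u)\le e^{-u}.\tag{3.3}$$

**Good batches.** Let $\Lambda$ be the sum of the vectors $\lambda$ before projection. Let $D_\phi(s)$ be the sum of $\phi(o_t)-P_s\phi$ over the $\ell_s\Lambda(s)$ rounds counted in $\Lambda(s)$. A batch of $n$ episodes completed by round $T$ is *good* if, for all $s$ and all $\phi\in\Phi$:

1. no vector is changed by projection;
2. every noise variable is at most $L$ times its scale in absolute value;
3. $|\Lambda(s)/n-\bar\lambda(s)|\le1/(32SL)$;
4. $|D_\phi(s)|\le\sqrt{2L\ell_s\Lambda(s)\mathrm{Var}_{P_s}\phi}+L\,\mathrm{sp}(\phi)$.

Let $\tau$ be the last round of the first completed batch that is not good, or $T$ if there is none. By (3.1), a good batch satisfies

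$$|\tilde\Lambda(s)/n-\bar\lambda(s)|\le1/(16SL).\tag{3.4}$$

**Proof of (a).** Suppose (a) holds at the start of a phase. Then $\ell_s|(\hat P_s-P_s)\phi|\le2w_s(\phi)$ for all $\phi$; at level $2$ this is trivial. By Lemma 3.1, $\hat w_s\le3w_s$ and $w_s\le4\hat w_s$. Therefore

$$\nu_\phi(s):=\ell_s(P_s-\hat P_s)\phi/\hat w_s(\phi)\quad\text{satisfies}\quad|\nu_\phi(s)|\le8 .$$

Suppose all batches of the phase are good, and let $s\in U$. By step 3, (3.4) and condition 3, the batch of step 4 has $\Lambda(s)/n\ge1/(8L|U|)$. Thus $\Lambda(s)\ge k$, which gives the claimed number of regular rounds. It also gives $\tilde\Lambda(s)\ge\Lambda(s)/2$ and $|D_\phi(s)|/\Lambda(s)\le\sqrt{2L/k}\,w_s(\phi)$.

Before noise is added, the sum of the $y_\phi(s)$ equals $D_\phi(s)/\hat w_s(\phi)+\nu_\phi(s)\Lambda(s)$. Hence

$$\Big|\frac{\tilde Y_\phi(s)}{\tilde\Lambda(s)}-\nu_\phi(s)\Big|\le8\sqrt{\frac{2L}k}+\frac{2(b_\phi L+8bL)}k\le r_\phi .$$

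The new set therefore contains $P_s$. Each of its members satisfies $\ell_s|(p-P_s)\phi|\le6r_\phi w_s(\phi)$ for $\phi\in\Phi$. Doubling the level at most doubles the constant. Lemma 3.1(2) completes the induction.

**Probability of failure.** Consider a batch whose predecessors are all good. Each instance of conditions 2, 3 and 4 fails with probability at most $e^{-L}$, $2e^{-L}$ and $2Te^{-L}$, respectively. The first bound is the Laplace tail. The second is Bernstein's inequality for the subexponential variables in (3.3), using $n\ge c_0S^2L^3$. The third is Proposition 2.1 with a union bound over the number of samples.

For condition 1, we have $\|\lambda\|_1\le L$ except with probability $e^{-L}$. The vector with coordinates $y_\phi(s)-\nu_\phi(s)\lambda(s)$ is the final value of a martingale. A regular round at $s$ contributes an increment of norm at most $1$ and conditional second moment at most $16/\ell_s$. Stop the martingale before the load exceeds $L$. Proposition 2.1 bounds its norm by $7L$, except with probability $2e^{-L}$. On these events, $\|y_\phi\|_2\le7L+8L$.

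There are at most $T$ batches, each with $n\le8LST$. So $\Pr(\tau<T)\le68LS^2T^2e^{-L}\le1/T$.

**Proof of (b).** Again consider batches whose predecessors are all good. An update from level $\ell$ takes at least $k\ell$ rounds. So levels are at most $2T$, and there are at most $S(A+1)\log_2T\le SAL$ updates.

Let $G$ be the time of the first cut when full resets are switched off. Then

$$1-q_\gamma=\mathbb E[1-(1-\gamma)^G].$$

This is concave in $\gamma$, vanishes at $0$, and is at most $\gamma\,\mathbb EG\le2T\gamma$. By (3.2) and (3.4), step 2 stops at the latest when $\gamma\le1/(16T)$, so it runs at most $L$ batches. A phase with $|U|$ updates thus has at most $9L|U|k$ episodes, and the last phase has at most $9LSk$. In total, at most $18SAL^2k$ episodes begin by round $\tau$.

Each of these episodes has $1-q_\gamma\ge1/8$. This is clear for $\gamma=1/2$. Otherwise step 2 did not stop at $2\gamma$, so (3.2) and (3.4) give $q_{2\gamma}\le3/4$, and concavity applies.

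An episode therefore has a $j$-th cycle with probability at most $(7/8)^{j-1}$. By (3.3), $\mathbb E(1+\|\lambda\|_1)^2\le5$. So its contribution to $X$ has $L^2$ norm at most $\sqrt5\sum_{j\ge1}(7/8)^{(j-1)/2}\le36$. The triangle inequality over episodes proves (b). $\square$

*Proof of Theorem 3.1.* All sums below run over regular rounds $t\le\tau$. Let $h_t$ be the current $h$. Let $P_t,p_t,\ell_t,w_t$ refer to the pair played, and let $\mathrm{Var}_t$ denote variance under $P_t$. Put

$$e_t=|(p_t-P_t)Q_{h_t}|,\qquad\mathcal E=\mathbb E\textstyle\sum_te_t .$$

By Lemma 3.2(a), the maximum in step 1 is at least $\rho^*$. Together with (2.1), this gives

$$\rho^*+h_t(s_t)\le P_tQ_{h_t}+e_t,\qquad\rho^*+h^*(s_t)\ge P_tQ_{h^*}.\tag{3.5}$$

Let $f_t:\mathcal S\to[0,B]$ be any function fixed at the start of each phase. Telescoping within cycles gives

$$\mathbb E\sum_t\big(P_tf_t-f_t(s_t)\big)=\mathbb E\sum_t\big(f_t(s_{t+1})-f_t(s_t)\big)\le Bn_\star.\tag{3.6}$$

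The rounds up to $\tau$ that are not regular cost at most $n_\star$ in expectation. The rounds after $\tau$ cost at most $1$. Hence

$$\mathbb E\mathcal R\le1+(H+1)n_\star+\mathcal E.\tag{3.7}$$

**Variances.** Suppose also that $f_t(s_t)-P_tf_t\le d_t$, with $d_t\ge0$. Then $\mathrm{Var}_tf_t\le P_tf_t^2-f_t(s_t)^2+2Bd_t$. Applying (3.6) to $f_t^2$ gives

$$\mathbb E\sum_t\mathrm{Var}_tf_t\le B^2n_\star+2B\,\mathbb E\sum_td_t .$$

By (3.5), we may take $f_t=H-h^*$ with $d_t=1$. We may also take $f_t=H+h_t-h^*$ with $d_t=e_t$. Writing $W=\sum_t\mathrm{Var}_t(h_t-h^*)$, we obtain

$$V:=\mathbb E\sum_t\mathrm{Var}_tQ_{h^*}\le5HT+2H^2n_\star,\qquad\mathbb EW\le4H(Hn_\star+\mathcal E).\tag{3.8}$$

**Errors.** Suppose $\ell_t>2$, and let $\bar h$ be the function that Lemma 3.2(a) attaches to the pair played. Since $Q_{h_t}=Q_{\bar h}+(h_t-\bar h)$ and $\alpha\le\beta$,

$$\ell_te_t\le\alpha\,w_t(Q_{h^*})+\beta\,w_t(h_t-h^*)+2\beta\,w_t(\bar h-h^*).$$

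The sum $W$ contains at least $k\ell_t/2$ terms equal to $\mathrm{Var}_t(\bar h-h^*)$. So $\ell_t\mathrm{Var}_t(\bar h-h^*)\le2W/k$, and

$$e_t\le\alpha\sqrt{\frac{\mathrm{Var}_tQ_{h^*}}{\ell_t}}+\beta\sqrt{\frac{\mathrm{Var}_t(h_t-h^*)}{\ell_t}}+\frac{3\beta\sqrt{W/k}+8H}{\ell_t}.$$

This also holds when $\ell_t=2$, because $e_t\le H+1$. Sum over $t$, and use Cauchy–Schwarz, Lemma 3.2(b) and (3.1):

$$\mathcal E\le\alpha\sqrt{Vn_\star}+\beta\big(1+3\sqrt{n_\star/k}\big)\sqrt{n_\star\mathbb EW}+8Hn_\star\le\alpha\sqrt{Vn_\star}+\sqrt{n_\star\mathbb EW}+8Hn_\star .$$

By (3.8), $\sqrt{n_\star\mathbb EW}\le2Hn_\star+(Hn_\star+\mathcal E)/2$. Therefore $\mathcal E\le2\alpha\sqrt{Vn_\star}+21Hn_\star$. With (3.7) and (3.8), this gives

$$\mathbb E\mathcal R=O\big(\alpha\sqrt{HTn_\star}+Hn_\star\big).$$

Substituting $n_\star$ and $\alpha=O\big(\sqrt{L/k}+L^2/(k\epsilon_0)\big)$ proves the theorem. $\square$

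**Corollary 3.1.** *With $k=\big\lceil k_0+(T/(HSA\epsilon_0^2))^{1/3}\big\rceil$,*

$$\mathbb E\mathcal R=O\Big(L^{3/2}\sqrt{HSAT}+L^3\Big(\frac{HSA}{\epsilon_0}\Big)^{2/3}T^{1/3}+\frac{L^5HS^4A^2}{\epsilon_0}\Big).$$

*Proof.* Insert this $k$ in Theorem 3.1. $\square$

**Theorem 3.2 (Privacy of DP-Reset-Lap).** *DP-Reset-Lap is $(\epsilon,\delta)$-DP. In particular, it is $\epsilon$-DP when run with $\delta=0$, in which case $\epsilon_0=\epsilon/\sqrt S$.*

*Proof.* Fix all randomness other than the Laplace noise. The rules and the episode boundaries are then functions of the outputs of earlier batches.

Take two tables that differ in record $t$. The outputs preceding the batch that contains round $t$ have the same law under both, so condition on them. Every episode starts at $s_\circ$, so only the episode containing round $t$ can differ. Given the output of this batch, all later outputs again have the same law. It suffices to show that this one output is private.

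Each of its $2S+2$ sums moves by at most $30L=b\epsilon_0/3$ in Euclidean norm. Let $\epsilon_j$ be the absolute change of coordinate $j$ divided by its noise scale. Our choice of scales gives

$$\sum_j\epsilon_j\le\sqrt S\,\epsilon_0,\qquad\sum_j\epsilon_j^2\le\epsilon_0^2 .$$

The log-likelihood ratio is a sum of independent terms. The $j$-th lies in $[-\epsilon_j,\epsilon_j]$ and has mean $\epsilon_j-1+e^{-\epsilon_j}\le\epsilon_j^2/2$. So the sum never exceeds $\sqrt S\,\epsilon_0$. By Hoeffding's inequality, as in Dwork, Rothblum, and Vadhan (2010), it exceeds $\epsilon_0^2/2+\epsilon_0\sqrt{2\ln(1/\delta)}$ with probability at most $\delta$. By the definition of $\epsilon_0$, one of these two thresholds is at most $\epsilon$. $\square$

### 3.2 The need for resets

Both lower bounds hide two trajectories that never meet in a single table, and let one user decide which of them the agent sees. This resembles the avoidance couplings of Angel et al. (2013).

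**On learning without resets.** For $v\in\{0,1\}$, let $M_v$ be the MDP with states and actions $\{0,1\}$ in which action $a$ gains $\mathbb 1\{a=v\}$ and the next state is uniform. Here $\rho^*=1$, and a non-private agent has regret at most $1$.

**Theorem 3.3.** *Without resets, for any $\epsilon,\delta\ge0$, every $(\epsilon,\delta)$-DP agent has expected regret at least $\frac T2e^{-2\epsilon}\big(1-(1+e^\epsilon)\delta\big)$ on $M_0$ or on $M_1$.*

*Proof.* Draw independent fair bits $\sigma_2,\dots,\sigma_{T+1}$. Define the table $x^{(v)}$ by

$$x_1(s,a)=\big(\mathbb 1\{a=v\},\ v\oplus\sigma_2\big),\qquad x_t(s,a)=\big(\mathbb 1\{a=s\oplus\sigma_t\},\ s\oplus\sigma_t\oplus\sigma_{t+1}\big)\quad(t\ge2).$$

Only the first record depends on $v$. On $x^{(v)}$, we have $s_t=v\oplus\sigma_t$ for $t\ge2$, and action $a$ gains $\mathbb 1\{a=v\}$. Averaged over the bits, the interaction therefore has exactly its law under $M_v$.

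Let $m_{v,t}$ be the probability that $a_t\ne v$ under $M_v$. For $t\ge2$, consider the event $\pi_t(\sigma_t)=1$. On $x^{(0)}$ it has probability $m_{0,t}$.

Let $x'$ be $x^{(1)}$ with the next state in record $t-1$ flipped. On $x'$, the agent's view before it chooses $\pi_t$ still has its law under $M_1$, and $s_t=\sigma_t$. So the event has probability $1-m_{1,t}$.

The tables $x'$ and $x^{(0)}$ differ in at most two records. Hence $1-m_{1,t}\le e^{2\epsilon}m_{0,t}+(1+e^\epsilon)\delta$, which implies

$$m_{0,t}+m_{1,t}\ge e^{-2\epsilon}\big(1-(1+e^\epsilon)\delta\big).$$

For $t=1$ the left side equals $1$. Summing over $t$ proves the theorem. $\square$

The obstruction does not come from announcing rules. Since $x^{(0)}$ and $x^{(1)}$ are neighbors, even a single private bit released after round $T$ cannot identify $v$ with vanishing error.

**On the number of resets.** We now show that few resets force large regret. The proof combines the slow transitions of Jaksch, Ortner, and Auer (2010) with a fingerprinting argument in score form (Bun, Ullman, and Vadhan 2014; Cai, Wang, and Zhang 2023). The new step is that changing one record resamples all the data up to the next reset.

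**Theorem 3.4.** *There are absolute constants $c,C>0$ such that the following holds. Let $S\ge6$, $A\ge16$, $H\ge4$, $\epsilon\le1$, $\delta\le T^{-2}$ and $T\ge CHSA/\epsilon$. Let $R^*$ be the worst-case expected regret on $\mathcal M(S,A,H)$ of an $(\epsilon,\delta)$-DP agent. Then*

$$R^*\ge c\Big(\sqrt{HSAT}+(HS/\epsilon)^{2/3}(AT)^{1/3}\Big).$$

*If the agent makes at most $r$ resets in expectation on every MDP of the class, then also*

$$R^*\ge c\min\Big\{T,\ \frac S\epsilon\sqrt{\frac{HAT}{1+r}}\Big\}.\tag{3.9}$$

*Proof.* **The MDPs.** Let $d=\lfloor(S-2)/4\rfloor\ge S/9$. Every state has a *label* $j\in\{0,1\}$. There are two *waiting* states, and $s_\circ$ is the one with label $0$. There are $4d$ *active* states $(y,i,j)$, with status $y\in\{0,1\}$ and context $i\in[d]$. Any remaining states are unreachable copies of $s_\circ$.

The parameters are $\theta_i\in[0,1]$ and $a_i^*\in\mathcal A$, for $i\in[d]$. Under an action $a\ne\bot$, the next label and context are uniform, and:

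- A waiting state gains $0$. It becomes active with status $0$ with probability $1/H$, and otherwise stays waiting.
- An active state $(y,i,j)$ gains $y$ and stays active. Its next status is $1$ with probability
$$p=\frac{1+(H-3)y+\theta_i\mathbb 1\{a=a_i^*\}}H\in\Big[\frac1H,\,1-\frac1H\Big].$$

Let $\bar\theta$ be the mean of the $\theta_i$. Substitution shows that (2.1) holds with $\rho^*=(1+\bar\theta)/3$, with $h^*=0$ on waiting states, and with

$$h^*(y,i,j)=H\rho^*+(Hy+\theta_i-\bar\theta)/3\in[H/3,H].$$

Define the gap of $(s,a)$ as $\rho^*+h^*(s)-P_{s,a}Q_{h^*}$. In an active state, an ordinary action other than $a_i^*$ has gap $\theta_i/3$, and a reset has gap at least $H/3$. A reset from a waiting state has gap at least $1/3$. The expected regret equals the expected sum of the gaps plus $\mathbb Eh^*(s_{T+1})$.

**The tables.** Record $t$ is generated from a uniform context $c_{t+1}$, a fair bit $\sigma_t$ and two uniform numbers $\xi_t(0),\xi_t(1)\in[0,1]$, all independent. A state with label $j$ moves to label $j\oplus\sigma_t$, and to context $c_{t+1}$ if it is then active. Its remaining random choice is made by comparing $\xi_t(j)$ with the relevant probability. Let $c_1$ be a further uniform context.

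Fix $\Delta\in(0,1]$. Draw the $\theta_i$ uniformly from $[0,\Delta]$ and the $a_i^*$ uniformly from $\mathcal A$, all independently. Let $R\le R^*$ be the average regret. Below, $x$ denotes the table together with all the variables that generate it.

Let $J$ be the number of resets from active states. Then $\mathbb EJ\le3R^*/H$ for all parameter values.

The expected number of waiting rounds is at most $3R$. Indeed, a waiting round with a reset costs at least $1/3$. Any other waiting round leads to activation with probability $1/H$. Each activation later costs at least $H/3$, through a reset or through $h^*(s_{T+1})$.

**Reduction to identifying the good actions.** Call round $t$ *marked* if $\pi_t(y,c_t,j)=a^*_{c_t}$ for some $y,j$. An unmarked round is either a waiting round or has gap at least $\theta_{c_t}/3$. Thus

$$\mathbb E\sum_{t\text{ unmarked}}\theta_{c_t}\le6R .$$

Let $K=8T/(Ad)$, so that $K\le T/(2d)$ and $K+1\le9T/(Ad)$. Let $F_i$ be the indicator that more than $K$ marked rounds have $c_t=i$. We claim that

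$$\sum_i\mathbb EF_i\le\frac{3d}4\quad\Longrightarrow\quad R\ge\frac{\Delta T}{1536}.\tag{3.10}$$

Let $T_i$ be the number of rounds with $c_t=i$. At least $(1-F_i)T/(2d)-|T_i-T/d|$ of them are unmarked, and $\mathbb E|T_i-T/d|\le\sqrt{T/d}$. Moreover,

$$\theta_i(1-F_i)\ge\tfrac\Delta8\big(1-F_i-\mathbb 1\{\theta_i<\Delta/8\}\big).$$

Under the hypothesis of (3.10), these bounds give $6R\ge\Delta T/128-\Delta\sqrt{dT}$. For large $C$ this is at least $\Delta T/256$, which proves the claim.

If $\theta_i=0$, then $a_i^*$ is independent of the table and the rules. Markov's inequality then gives $\mathbb E[F_i\mid\theta_i=0]\le1/2$.

**Scores.** Let $\chi_u$ be the indicator that round $u$ is active, that $a_u=a^*_{c_u}$, and that at most $K$ earlier rounds with context $c_u$ are marked. Such a round is itself marked, so each context has at most $K+1$ of them.

In an active round with $a_u=a^*_{c_u}$, let $p_u$ be the probability that the next status $y_{u+1}$ is $1$. The score of this transition with respect to $\theta_{c_u}$ is

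$$\zeta_u=\frac{y_{u+1}-p_u}{Hp_u(1-p_u)}.$$

It satisfies $|\zeta_u|\le1$, and it has conditional mean $0$ and conditional variance at most $2/H$. No other transition depends on $\theta$. Differentiating the likelihood gives

$$\partial_{\theta_i}\mathbb E_\theta F_i=\mathbb E_\theta\Big[F_i\sum_{u:\,c_u=i}\chi_u\zeta_u\Big].$$

The scores omitted by $\chi_u$ contribute zero, because they occur after $F_i=1$ is determined.

For smooth $f$ and $\theta$ uniform on $[0,\Delta]$, integration by parts gives $\mathbb Ef(\theta)-f(0)=\mathbb E[(\Delta-\theta)f'(\theta)]$. Therefore

$$\sum_i\mathbb EF_i\le\frac d2+\mathbb EZ,\qquad Z:=\sum_u(\Delta-\theta_{c_u})F_{c_u}\chi_u\zeta_u.\tag{3.11}$$

Cauchy–Schwarz, applied to each context, gives $\mathbb EZ\le d\Delta\sqrt{2(K+1)/H}$. For $\Delta=\frac1{17}\sqrt{AdH/T}$ this is at most $d/4$. By (3.10),

$$R^*=\Omega(\sqrt{HSAT}).\tag{3.12}$$

We next use privacy to bound $\mathbb EZ$ for a general $\Delta$.

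**Segments.** A table and an arbitrary rule sequence $\pi$ determine a trajectory. All the quantities above are thus functions of $(x,\pi)$. Let $x^t$ be $x$ with $\sigma_t$ flipped. It is a neighbor of $x$ and has the same law.

Call $t<T$ *eligible* if $s_{t+1}$ is active. For an eligible $t$, compare the trajectories of $(x,\pi)$ and $(x^t,\pi)$. Let $t^+$ be the first round after $t$ in which either of them resets, or $T$ if there is none. Throughout $(t,t^+]$, both are active and their labels are opposite.

The first *start* is the first eligible round. After a start $t$, the next start is the first eligible $t'\ge t^+$. The intervals $(t,t^+]$ of the starts partition the active rounds.

Let $I_t(x,\pi)$ indicate that $t$ is a start. It does not depend on $\sigma_t$ or on later records. Define

$$Z_t=I_t\sum_{u\in(t,t^+]}(\Delta-\theta_{c_u})F_{c_u}\chi_u\zeta_u,\qquad\kappa_t=I_t\sum_{u\in(t,t^+]}\chi_u .$$

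Then $Z=\sum_tZ_t$ and $\sum_t\kappa_t\le9T/A$.

From now on, $\pi$ is the agent's output on $x$ and $\pi^t$ is its output on $x^t$. The pairs $(x,\pi)$ and $(x^t,\pi^t)$ have the same law.

Let $B_t(x,\pi)$ indicate that $t$ is a start and that the trajectory of $(x,\pi)$ resets at $t^+$. Neither $I_t$ nor $t^+$ changes when $x$ and $x^t$ are exchanged. So every start, except possibly the last, has $B_t(x,\pi)=1$ or $B_t(x^t,\pi)=1$. By (2.2),

$$\mathbb EB_t(x^t,\pi)\le e^\epsilon\,\mathbb EB_t(x^t,\pi^t)+\delta=e^\epsilon\,\mathbb EB_t(x,\pi)+\delta .$$

Since $\sum_tB_t(x,\pi)\le J$, we obtain

$$n:=\sum_t\mathbb EI_t(x,\pi)\le1+(1+e^\epsilon)\mathbb EJ+\delta T\le4(1+\mathbb EJ).\tag{3.13}$$

**Resampling a segment.** Fix $t$ and run the agent on $x^t$. Let $j_u$ be its label in round $u$. Condition on:

- the parameters, and all contexts and bits;
- the agent's randomness;
- all numbers $\xi_u(\cdot)$ with $u\le t$, and the numbers $\xi_u(j_u)$ with $u>t$.

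This determines $\pi^t$, every $F_i(x,\pi^t)$ and $I_t(x,\pi^t)$. Each $j_u$ is determined before the numbers of round $u$ are used. Hence the remaining numbers $\xi_u(1-j_u)$, $u>t$, are still independent and uniform.

On $(t,t^+]$, the trajectory of $(x,\pi^t)$ uses exactly these remaining numbers. Reveal them in order. Then $\mathbb 1\{u\le t^+\}\chi_u$ is predictable, so $Z_t(x,\pi^t)$ is a sum of martingale differences. Thus

$$\mathbb EZ_t(x,\pi^t)=0,\qquad\mathbb EZ_t(x,\pi^t)^2\le\frac{2\Delta^2}H\,\mathbb E\kappa_t(x,\pi^t).$$

By (2.2), $\sum_t\mathbb E\kappa_t(x,\pi^t)\le9eT/A+\delta T^2\le26T/A$. Also, $Z_t$ vanishes unless $I_t=1$, and $\mathbb EI_t(x,\pi^t)=\mathbb EI_t(x^t,\pi^t)=\mathbb EI_t(x,\pi)$. Cauchy–Schwarz now gives

$$\sum_t\mathbb E|Z_t(x,\pi^t)|\le\Delta\sqrt{\frac{52\,nT}{AH}} .$$

Apply (2.2) to the positive and negative parts of $Z_t$, each of which is at most $\Delta T$. As $e^\epsilon-1\le2\epsilon$ and $\mathbb EZ_t(x,\pi^t)=0$,

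$$\mathbb EZ_t(x,\pi)\le2\epsilon\,\mathbb E|Z_t(x,\pi^t)|+2\delta\Delta T .$$

Suppose that $\mathbb EJ\le r$ for all parameter values. Summing over $t$ and using (3.13),

$$\mathbb EZ\le30\,\epsilon\Delta\sqrt{\frac{(1+r)T}{AH}}+2\Delta .$$

**Choice of $\Delta$.** Take

$$\Delta=\min\Big\{\frac1{16},\ \frac d{240\,\epsilon}\sqrt{\frac{AH}{(1+r)T}}\Big\}.$$

Then $\mathbb EZ\le d/4$, and (3.10) and (3.11) give (3.9).

The argument used only $\mathbb EJ\le r$, so for any agent we may take $r=3R^*/H$. For large $C$, (3.12) gives $R^*\ge H$, and so $1+r\le4R^*/H$. Thus either $R^*=\Omega(T)$ or $(R^*)^{3/2}=\Omega(HS\sqrt{AT}/\epsilon)$. As $T\ge HSA/\epsilon$, both cases give $R^*=\Omega\big((HS/\epsilon)^{2/3}(AT)^{1/3}\big)$. Together with (3.12), this proves the theorem. $\square$

For $S=6$ and $H=4$, these MDPs have constant diameter. Their records are i.i.d., and each neighbor used in the proof has the same law as the original table. The cost therefore arises already on typical data from easily navigated MDPs.

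**Corollary 3.2 (Minimax regret).** *Let $N\ge96$, $H\ge4$, $\epsilon\le1$ and $T\ge CHN^{10}/\epsilon$. Over MDPs with resets, $SA\le N$ and bias span at most $H$, the minimax expected regret of $(\epsilon,T^{-2})$-DP agents is*

$$\sqrt{HNT}+(HN/\epsilon)^{2/3}\,T^{1/3},$$

*up to constants and powers of $\ln T$. For fixed $N$, the same holds under pure $\epsilon$-DP.*

*Proof.* The upper bound follows from Corollary 3.1 and Theorem 3.2. The condition on $T$ makes the third term of Corollary 3.1 at most the second term above, up to logarithms. The lower bound is Theorem 3.4 with $A=16$ and $S=\lfloor N/16\rfloor$. $\square$

## 4 Conclusion

When the state passes from one user to the next, an agent that must be private on all tables needs a way to erase it. Without resets, regret is linear. With resets, privacy costs $(HN/\epsilon)^{2/3}T^{1/3}$ up to logarithms. By (3.9), regret of order $\sqrt T$ requires order $1/\epsilon^2$ resets.

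Some gaps remain. If $S$ and $A$ are treated separately, our privacy terms differ by $A^{1/3}$, and by a further $S^{1/3}$ under pure privacy. We have not optimized the horizon from which the bounds match. Theorem 3.4 uses that the rule played is public, as the arm is in a bandit, so it does not cover agents that can hide their reset times. Finally, our privacy guarantee holds for all tables, but our regret bound is for stochastic ones. The minimax regret with adversarial gains is open.
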